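\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\VS}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}

\title{A structure theorem for compressive linear classification\\ with the zero-one loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which linear classification problems survive a random projection. A large margin is known to be sufficient, and so is low dimension. We prove that every problem that survives is a combination of these two. If a Gaussian projection to $k$ dimensions admits error $\eps$, then deleting a subspace of dimension $O(k\log(1/\eps))$ leaves a normalized margin of order $(k\log(1/\eps))^{-1/2}$ on all but $3\eps$ of the distribution. Conversely, such a structure makes the problem compressible. At arbitrary error levels we show that the flipping probability of Durrant and Kab\'an, minimized over the deleted subspace, matches the best compressive risk to any additive accuracy, at the cost of a factor in the dimension that depends only on that accuracy. For exact separation we obtain the structure with absolute constants, and show that the required projection dimension has the order of the squared length of the Gaussian barycentre of the version space. No assumption is made on the distribution, and no constant depends on the ambient dimension. As consequences, subgaussian projections succeed whenever Gaussian ones do, and a single uniform bound in the dataspace certifies whatever compressive learning can achieve, up to constant and logarithmic factors.
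\end{abstract}

\section{Introduction}

Let $(x,y)$ be drawn from a distribution $\D$ on $\R^d\times\{-1,1\}$, and write $z=yx$. Under the zero-one loss, the linear classifier with normal $w\in\R^d$ has generalization error
\[
\err(w):=\Pr\{w^Tz\le0\}.
\]
An intercept can be included by appending a constant feature. A compressive classifier sees only the random projection (RP) $Rx$, where $R$ is a $k\times d$ matrix with i.i.d.\ $\N(0,1)$ entries. It predicts with the sign of $a^TRx$ for some $a\in\R^k$. The best error available to it is, on average,
\begin{equation}\label{eq:L}
L_k:=\E_R\inf_{a\in\R^k}\err(R^Ta).
\end{equation}
We call $L_k$ the \emph{compressive risk}. It is non-increasing in $k$. By the VC bound, the expected error of empirical risk minimization (ERM) on $N$ projected examples lies between $L_k$ and $L_k+O(\sqrt{k/N})$. So the question of when compressive ERM works is the question of when $L_k$ is small for some $k\ll N$.

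Kab\'an and Durrant \cite{KD} asked which structural properties of $\D$ decide this. They bounded the compressive risk by the average probability that RP flips a prediction, and they used Gaussian width to list benign geometries: margins, subspaces and sparse supports. Related sufficient conditions appear in \cite{AV,BBV,GHR,DK,KD20}. Reeve and Kab\'an \cite{RK} made the excess of $L_k$ over the Bayes risk the basis of a general theory, and bounded it under margin and moment conditions. Their rates are nearly minimax optimal over the resulting classes of distributions.

These results all go in one direction. They leave open whether the list of benign structures is complete, or whether it can be completed at all. For exact separation of two convex sets, the required dimension is known to be the statistical dimension of a cone \cite{Gordon,ALMT,Stojnic,BMR}. That gives a number, but it does not describe the data for which the number is small, and it does not allow errors.

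We have two goals.
\begin{itemize}
\item The first is to complete the list. In Section \ref{sec:RP} we show that a problem is compressible if and only if it has a large margin \emph{after a low-dimensional nuisance subspace is deleted}. To our knowledge, no such converse was previously known.
\item The second is to use this description without projecting the data. In Section \ref{sec:data} we give a uniform bound in which the nuisance subspace may be chosen after seeing the sample. By the converse, this bound captures every structure that RP can exploit.
\end{itemize}
The remainder of this section fixes definitions, and Section \ref{sec:proofs} contains the proofs.

\subsection{Tools and definitions}

We write $P_V$ for the orthogonal projection onto a subspace $V$, $Q(t)$ for the probability that a standard Gaussian exceeds $t$, and $g$ for a standard Gaussian vector. The letters $C,c$ denote positive absolute constants that may change from line to line.

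\subsubsection{Flipping probability}

Let two non-zero vectors $h,z$ make an angle $\theta\in[0,\pi]$, and let $R$ have $j$ rows. Their flipping probability is
\begin{equation}\label{eq:flip}
f_j(\theta):=\Pr\{(Rh)^TRz\le0\}=\E\,Q(\chi_j\cot\theta),
\end{equation}
where $\chi_j$ is the length of a standard Gaussian vector in $\R^j$. The second form follows by conditioning on $Rh$, with the conventions $\cot0=\infty$ and $\cot\pi=-\infty$. Thus $f_j(\theta)\ge1/2$ when $\cos\theta\le0$. Durrant and Kab\'an \cite{DK} (see also \cite[Lemma 1.1]{KD}) showed that
\begin{equation}\label{eq:flipub}
f_j(\theta)\le\exp(-j\cos^2(\theta)/2)\qquad\text{when }\cos\theta>0.
\end{equation}

\subsubsection{Angles modulo a subspace}

\begin{definition}
Let $h$ be a unit vector and $W$ a subspace orthogonal to $h$. We denote by $\theta_{h,W}(z)$ the angle between $h$ and $z-P_Wz$, so that
\[
\cos\theta_{h,W}(z)=\frac{h^Tz}{\dist(z,W)}.
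\]
For $z\in W$ we set $\theta_{h,W}(z)=\pi$. The \emph{reduced flipping risk} is
\[
\Phi_K:=\inf\big\{\E_z f_j(\theta_{h,W}(z)):\ \|h\|=1,\ W\perp h,\ j\ge1,\ j+\dim W\le K\big\}.
\]
\end{definition}

Deleting $W$ changes no prediction of $h$. It only removes from the denominator of the cosine a part of $z$ that $h$ ignores.

\begin{definition}
A \emph{margin structure} is a triple $(h,W,\gamma)$ with $h,W$ as above and $\gamma\in(0,1]$. Its \emph{size} is $\dim W+\gamma^{-2}$, and its \emph{margin error} is $\Pr\{\cos\theta_{h,W}(z)<\gamma\}$.
\end{definition}

The choice $W=\{0\}$ gives the usual normalized margin. The choice $W=h^\perp$, $\gamma=1$ has size $d$ and margin error $\err(h)$. The next lemma says that a compressive classifier can delete $W$ at the price of $\dim W$ rows.

\begin{lemma}\label{lem:delete}
Fix $h$, $W\perp h$ and $j\ge1$, and let $R$ have $j+\dim W$ rows. There is a vector $a=a(R)$ such that $\Pr_R\{a^TRz\le0\}=f_j(\theta_{h,W}(z))$ for every $z\in\R^d$.
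\end{lemma}

This lemma is the easy direction of our results, and the idea behind it is familiar. Splitting off a leading subspace is standard in randomized linear algebra \cite{HMT}. It also underlies the margin-adapted dimension of Sabato, Srebro and Tishby \cite{SST}, who proved matching lower bounds for margin error minimization under subgaussian product distributions.

\subsubsection{Version space and statistical dimension}

Let $T$ be a non-empty compact set of unit vectors that is \emph{separable}, meaning that some $w$ has $w^Tz>0$ for all $z\in T$. Its version space is the convex cone
\[
\VS:=\{w:\ w^Tz\ge0\text{ for all }z\in T\},
\]
which has non-empty interior. Define
\[
\Delta(T):=\E\dist(g,\VS)^2,\qquad b(T):=\E[g\mid g\in\VS].
\]
The first quantity is the statistical dimension of the convex cone generated by $T$ \cite{ALMT}. The direction of the second is the centre of mass of the version space, known as the Bayes point \cite{HGC}. Finally, let $k^*(T)$ be the least $k$ such that, with probability at least $1/2$, some $a\in\R^k$ has $a^TRz>0$ for all $z\in T$.

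\section{Converse bounds for compressive linear classifiers}\label{sec:RP}

Theorem 2.3 of \cite{KD} rests on bounding the compressive risk by the average flipping probability, which is the case $W=\{0\}$ of Lemma \ref{lem:delete}. Our first theorem says that the nuisance subspace is all that this bound is missing.

\begin{theorem}\label{thm:add}
For every distribution $\D$ and all integers $1\le k\le K$,
\[
L_K\ \le\ \Phi_K\ \le\ L_k+C\sqrt{\frac{k\log(eK/k)}{K}}.
\]
\end{theorem}

Thus any error level reached by $L$ at dimension $k$ is reached by $\Phi$, to within $\eps$, at dimension $O(k\eps^{-2}\log(e/\eps))$. The infimum in \eqref{eq:L} is taken after $R$ is drawn, and it may sacrifice a different part of the distribution for each $R$. In contrast, $\Phi_K$ involves one fixed classifier and one fixed subspace.

When the error is small, the loss in dimension can be made logarithmic, and the flipping probability can be replaced by a margin.

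\begin{theorem}[Structure theorem]\label{thm:struct}
Let $\D$ be any distribution, and let $\eps\in(0,1)$ and $\eta>0$.
\begin{enumerate}
\item[(i)] If $\D$ has a margin structure of size at most $K$ and margin error at most $\eps$, then $L_k\le2\eps$ for all $k\ge2K\log(e/\eps)$.
\item[(ii)] If $L_k\le\eps$, then $\D$ has a margin structure of size at most $C_\eta\,k\log(e/\eps)$ and margin error at most $(2+\eta)\eps$. The constant $C_\eta$ depends only on $\eta$.
\end{enumerate}
\end{theorem}

Any other sufficient condition for compressibility therefore implies this one, whether it is stated through Gaussian width, sparsity or a manifold. The theorem needs no moment, smoothness or noise condition. In particular, the distances $\dist(z,W)$ may range over arbitrarily many orders of magnitude.

\subsection{Identifying the structure}

For exact separation the logarithm in part (ii) disappears, even for infinite sets, and both $h$ and $W$ can be named.

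\begin{theorem}\label{thm:exact}
Let $T$ be a separable compact set of unit vectors, and let $b=b(T)$.
\begin{enumerate}
\item[(i)] We have $\frac12\Delta(T)\le\|b\|^2\le3\Delta(T)$, and consequently $c\,k^*(T)\le\|b\|^2\le15\,k^*(T)$.
\item[(ii)] Let $h=b/\|b\|$. There is a subspace $W\perp h$ with $\dim W\le2\|b\|^2$ such that
\[
\cos\theta_{h,W}(z)\ge(1+2\|b\|^2)^{-1/2}\qquad\text{for every }z\in T.
\]
\end{enumerate}
In particular, one margin structure of size at most $61\,k^*(T)$ covers every point of $T$.
\end{theorem}

The classifier is the Bayes point, and $W$ is built from the directions in which the version space is thin. The theorem applies to the rare eclipse problem of \cite{BMR}, which asks when two disjoint compact convex sets remain disjoint after RP. There one takes $T$ to be the set of normalized differences between points of the two sets.

\subsubsection{Examples}

The following examples show that several features of Theorem \ref{thm:struct} are necessary.
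\begin{itemize}
\item \emph{The subspace.} Let $z=te_1\pm e_2$ with equal probabilities, where $t>0$. Then $L_2=0$. Every $h$ has cosine at most $t$ with one of the two points, so for fixed $j$ its ordinary average flipping probability is at least $1/4-o(1)$ as $t\to0$. With $h=e_1$ and $W=\spn(e_2)$, both angles are zero.

\item \emph{The margin, and the logarithm in (i).} Let $z=\cos(\theta)e_1+\sin(\theta)u$, where $u$ is uniform on the unit sphere of $e_1^\perp$ and $\cos\theta=\gamma\in(0,1/2]$. There is a margin structure of size $\gamma^{-2}$ with no margin error. As $d\to\infty$, all $k$ singular values of $R$ on $e_1^\perp$ are $(1+o(1))\sqrt d$. Hence $\err(R^Ta)=Q(a^TRe_1\cot\theta)+o(1)$ uniformly over unit $a$, and $L_k\to f_k(\theta)\ge Q(\sqrt k\cot\theta)$. For small $\eps$, error $\eps$ therefore requires $k\ge c\gamma^{-2}\log(1/\eps)$.

\item \emph{The factor 2 in (ii).} Let $z=e_1$ with probability $1-2\eps$, and let $z$ be uniform on the sphere otherwise. Then $L_1=\eps$. As $d\to\infty$, every margin structure of bounded size has margin error at least $2\eps-o(1)$.
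\end{itemize}

\subsection{Subgaussian projections}

A margin structure makes no reference to the law of $R$, so Theorem \ref{thm:struct} transfers success from Gaussian matrices to others, such as random sign matrices.

\begin{corollary}\label{cor:subg}
Suppose that $L_k\le\eps$, where $\eps\in(0,1)$. Let $R'$ have independent isotropic rows with subgaussian norm at most $\kappa$. If it has at least $C_\kappa\,k\log^3(ek/\eps)$ rows, then $\E_{R'}\inf_a\err(R'^Ta)\le4\eps$.
\end{corollary}

The universality laws of Oymak and Tropp \cite{OT} locate transitions much more sharply, but they concern projection dimensions proportional to $d$. Corollary \ref{cor:subg} holds however small $k/d$ is.

\section{Consequences in the dataspace}\label{sec:data}

\subsection{A uniform bound with a learned nuisance subspace}

Let $z_n=y_nx_n$, $n=1,\dots,N$, come from an i.i.d.\ training set. We follow \cite{GHR,KD} in using RP purely as a device of proof.

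\begin{theorem}\label{thm:data}
For any $\D$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the following holds simultaneously for all unit $h$, all subspaces $W\perp h$ and all $j\ge1$:
\begin{equation}\label{eq:data}
\err(h)\le\frac4N\sum_{n=1}^Nf_j(\theta_{h,W}(z_n))+C\,\frac{(j+\dim W)\log(eN)+\log(1/\delta)}{N}.
\end{equation}
\end{theorem}

The subspace has about $d\cdot\dim W$ free parameters and may be fitted to the labelled sample, yet the bound charges only for $\dim W$. When $W=\{0\}$, sharper constants and logarithms are available \cite{KD,LS}. The interest of \eqref{eq:data} is that, by the structure theorem, it misses nothing that compression can find.

\begin{corollary}\label{cor:oracle}
Let $(\hat h,\hat W,\hat\jmath)$ minimize the right-hand side of \eqref{eq:data} to within $1/N$. With probability at least $1-2\delta$, both $\err(\hat h)$ and the minimized bound are at most
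\[
C\min_{k\ge1}\Big\{L_k+\frac{k\log^3(eN)+\log(1/\delta)}{N}\Big\}.
\]
\end{corollary}

\subsection{Connections with existing approaches}

\subsubsection{Bayes point machines}

Suppose that the training set is separable, and let $T=\{z_n/\|z_n\|:n\le N\}$ and $b=b(T)$. Insert the pair $(h,W)$ of Theorem \ref{thm:exact} into \eqref{eq:data}, with $j=\lceil2(1+2\|b\|^2)\log(eN)\rceil$. By \eqref{eq:flipub}, the sum in \eqref{eq:data} is at most $1$. Hence, on the event of Theorem \ref{thm:data},
\[
\err(b)\le C\,\frac{(1+\|b\|^2)\log^2(eN)+\log(1/\delta)}{N}.
\]
Since $\|b\|^2\le15k^*(T)$, the Bayes point has, up to a logarithm, the VC guarantee of the smallest random projection that keeps the sample separable. It needs no projection and no choice of $k$.

\subsubsection{PAC-Bayes bounds}

PAC-Bayes bounds with a spherical prior allow an arbitrary posterior, so they might seem able to exploit further kinds of structure. Our argument shows that they lead to the same one, this time without a logarithm.

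\begin{corollary}\label{cor:pb}
Let $k\ge1$ and $\eps\in(0,1)$. Suppose that a distribution $\rho$ on $\R^d$ satisfies $\mathrm{KL}(\rho\,\|\,\N(0,I))\le k$ and $\E_{w\sim\rho}\err(w)\le\eps$. Then $\D$ has a margin structure of size at most $Ck$ and margin error at most $3\eps$.
\end{corollary}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Flipping probability proofs}

\subsubsection{Proof of Lemma \ref{lem:delete}}

Let $\Pi$ be the orthogonal projection onto $(RW)^\perp$, which almost surely has dimension $j$. Put $a=\Pi Rh$. Then
\[
a^TRz=(\Pi Rh)^T\,\Pi R(z-P_Wz).
\]
Both $h$ and $z-P_Wz$ lie in $W^\perp$, and the restriction of $R$ to $W^\perp$ is independent of $\Pi$. Given $\Pi$, the map $\Pi R$ therefore acts on $W^\perp$ as a Gaussian projection to $j$ dimensions, and \eqref{eq:flip} applies. If $z\in W$, then $a^TRz=0$, in agreement with $f_j(\pi)=1$. \hfill$\square$

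\subsubsection{The direct halves of Theorems \ref{thm:add} and \ref{thm:struct}}

Averaging Lemma \ref{lem:delete} over $z$ gives $L_{j+\dim W}\le\E_zf_j(\theta_{h,W}(z))$. Hence $L_K\le\Phi_K$.

For Theorem \ref{thm:struct}(i), take $j=\lceil2\gamma^{-2}\log(1/\eps)\rceil$. Then $j+\dim W\le2K\log(e/\eps)$, and \eqref{eq:flipub} gives $\E_zf_j(\theta_{h,W}(z))\le2\eps$. \hfill$\square$

\subsection{Proofs of the converse bounds}

The difficulty is that the best $a$ depends on all of $R$. A Euclidean net cannot remove this dependence, since the zero-one loss may be sensitive to arbitrarily small changes of $a$. Instead we draw an auxiliary sample and describe $a$ by $k$ of its points. Outside the span of those points, $R^Ta$ is exactly Gaussian. We then reveal this Gaussian part one sample point at a time. The revealed directions will give $W$, and the revealed part of $R^Ta$ will give $h$.

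The first step is sample compression \cite{LW}. Selecting a good intermediate state is in the spirit of online-to-batch conversion \cite{CCG}. Conditioning on a few coordinates to simplify a distribution is an idea also used in \cite{RT}.

\subsubsection{Compressing the optimal classifier}

Let $n>k$, and let $z_1,\dots,z_n$ be i.i.d.\ copies of $z$, independent of $R$. Throughout, $I$ ranges over the subsets of $\{1,\dots,n\}$ with at most $k$ elements. There are at most $e^\Lambda$ of these, where
\[
\Lambda:=k\log(en/k).
\]
By Jensen's inequality, any random variables $Z_I$ satisfy
\begin{equation}\label{eq:max}
\E\max_IZ_I\le\Lambda+\max_I\log\E e^{Z_I}.
\end{equation}

Let $a_I$ be the unit vector in the direction of the minimum norm solution of the system $a^TRz_i\ge1$, $i\in I$. If $I$ is empty or the system is infeasible, put $a_I=e_1$. Let $X_I$ be the number of $i\notin I$ with $a_I^TRz_i\le0$, and let $I^*$ minimize $X_I$.

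\begin{lemma}\label{lem:compress}
$\E X_{I^*}\le nL_k$.
\end{lemma}

\begin{proof}
Fix $R$ and $a$, and let $S=\{i:a^TRz_i>0\}$. We claim that $X_{I^*}\le n-|S|$. This is trivial if $S$ is empty. Otherwise the system indexed by $S$ is feasible. By the optimality conditions, its minimum norm solution is a non-negative combination of vectors $Rz_i$ whose constraints are tight. By Carath\'eodory's theorem for cones, at most $k$ of them suffice. Let $I$ index these. The same optimality conditions show that this vector is the minimum norm solution for $I$. So $a_I$ is correct on all of $S$, which proves the claim.

It follows that $\E[X_{I^*}\mid R]\le n\err(R^Ta)$ for every $a$. Take the infimum over $a$ and then the expectation over $R$.
\end{proof}

\subsubsection{The exposure process}

Fix $I$ and a deterministic subspace $U$, and put
\[
w=R^Ta_I,\qquad V_0=U+\spn\{z_i:i\in I\},\qquad v_0=P_{V_0}w.
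\]
Let $\F_0$ be generated by $(z_i)_{i\in I}$ and $RP_{V_0}$. Then $a_I$ and $v_0$ are $\F_0$-measurable. Given $\F_0$, the restriction of $R$ to $V_0^\perp$ is still standard Gaussian. Since $\|a_I\|=1$, the vector $w-v_0$ is conditionally standard Gaussian on $V_0^\perp$, and it is independent of the sample points outside $I$.

List those points in their original order as $z'_1,\dots,z'_{n-|I|}$. At step $t$ we look at $z'_t$ and decide, from $z'_t$ and $\F_{t-1}$, whether to \emph{expose} it.
\begin{itemize}
\item If $z'_t$ is exposed and $z'_t\notin V_{t-1}$, let $u_t$ be the unit vector along $z'_t-P_{V_{t-1}}z'_t$. Put $\xi_t=w^Tu_t$ and $V_t=V_{t-1}+\spn(u_t)$.
\item Otherwise put $V_t=V_{t-1}$, and let $\xi_t$ be an independent $\N(0,1)$ variable.
\end{itemize}
Let $v_t=P_{V_t}w$, and let $\F_t$ be generated by $\F_{t-1}$, $z'_t$ and $\xi_t$.

The coordinates of a standard Gaussian vector in orthogonal directions are independent. So, by induction, $w-v_t$ is standard Gaussian on $V_t^\perp$ given $\F_t$. Consequently, given $\F_{t-1}$, the variables $z'_t$ and $\xi_t$ are independent, $z'_t$ has the law of $z$, and $\xi_t\sim\N(0,1)$. Whenever $z'_t$ is exposed,
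\begin{equation}\label{eq:step}
w^Tz'_t=v_{t-1}^Tz'_t+\dist(z'_t,V_{t-1})\,\xi_t,\qquad\|v_t\|^2\le\|v_{t-1}\|^2+\xi_t^2.
\end{equation}

Any state $(v,V)$ with $0\ne v\in V$ determines a pair $h=v/\|v\|$, $W=V\cap h^\perp$. Since $z-P_Wz=(h^Tz)h+P_{V^\perp}z$, this pair satisfies
\begin{equation}\label{eq:cot}
\dim W=\dim V-1,\qquad\|v\|\cot\theta_{h,W}(z)=\frac{v^Tz}{\dist(z,V)}.
\end{equation}
For $z\in V$ the ratio is read as $+\infty$ if $v^Tz>0$, and as $-\infty$ otherwise.

\subsubsection{Proof of Theorem \ref{thm:add}}

It remains to prove the second inequality. If $d\le K$, then $W=h^\perp$ and $j=1$ give $\Phi_K\le\inf_h\err(h)\le L_k$. If $K<44k$, the inequality is trivial for large $C$. So assume $d>K\ge44k$, and put $n=\lfloor K/11\rfloor\ge4k$. Let $U$ be any subspace of dimension $n$, and expose every point.

By \eqref{eq:step}, the indicator of an error on $z'_t$ is $\F_t$-measurable. Its conditional mean given $\F_{t-1}$ is
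\[
p_t^I:=\E_z\,Q\Big(\frac{v_{t-1}^Tz}{\dist(z,V_{t-1})}\Big).
\]
Hoeffding's lemma, applied conditionally at each step, gives $\E\exp(\lambda(\sum_tp_t^I-X_I))\le e^{\lambda^2n/8}$ for every $\lambda>0$. Use \eqref{eq:max}, optimize over $\lambda$ and apply Lemma \ref{lem:compress}. This yields
\begin{equation}\label{eq:sump}
\E\sum_tp_t^{I^*}\le nL_k+\sqrt{n\Lambda/2}.
\end{equation}

Next we control the lengths of the vectors $v_t$. For all $I$ and $t$,
\[
U\subseteq V_t\subseteq\bar V:=U+\spn\{z_1,\dots,z_n\}.
\]
The subspace $\bar V$ is independent of $R$, and its dimension is between $n$ and $2n$. For a standard Gaussian $k\times m$ matrix with $k\le m$, the smallest singular value is at least $\sqrt m-\sqrt k-s$ and the largest is at most $\sqrt m+\sqrt k+s$, each except with probability $e^{-s^2/2}$ \cite{DS}. Apply the first bound on $U$ with $s=\sqrt n/4$, and the second on $\bar V$ with $s=\sqrt n$. We obtain an event $G$ of probability at least $1-2e^{-n/32}$ on which
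\[
\sqrt n/4\le\|v_t\|\le3\sqrt n\qquad\text{for all }I\text{ and }t.
\]

Finally we convert $p_t^I$ into a flipping probability. For $r,r'>0$ and $s\in[-\infty,\infty]$,
\[
|Q(rs)-Q(r's)|\le|r-r'|/r.
\]
If $r'\ge r/2$, this follows from the mean value theorem and $\sup_u|uQ'(u)|<1/2$. If $r'<r/2$, it holds because the left side is at most $1/2$. For $j=\lceil r^2\rceil$ we have
\[
\E|\chi_j-r|\le\E|\chi_j^2-j|/\sqrt j+(\sqrt j-r)\le3.
\]
So \eqref{eq:flip} gives $|f_j(\theta)-Q(r\cot\theta)|\le3/r$ for all $\theta$.

Take $r=\|v_{t-1}\|$, and take $(h,W)$ from \eqref{eq:cot}. On $G$ we have $j+\dim W\le9n+2n\le K$. Hence on $G$ every $p_t^I$ is at least $\Phi_K-12/\sqrt n$. There are at least $n-k$ steps, so \eqref{eq:sump} implies
\[
\Phi_K\le L_k+\sqrt{\frac{\Lambda}{2n}}+\frac{12}{\sqrt n}+\frac kn+2e^{-n/32}.
\]
Each of the last four terms is at most $C\sqrt{k\log(eK/k)/K}$. \hfill$\square$

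\subsubsection{Proof of Theorem \ref{thm:struct}(ii)}

We may assume $(2+\eta)\eps<1$, since otherwise any structure of size $1$ will do. Choose $s\in(0,1/10]$, depending only on $\eta$, such that
\[
\frac{2(1+s)}{(1-8s)(1-s)}\le2+\eta.
\]
Let $n=\lceil Mk\log(e/\eps)/\eps\rceil$. For $M$ large enough in terms of $s$, we have $3\Lambda\le s^2n\eps$. In particular $k\le sn$.

Take $U=\{0\}$. This time we expose only the points that are in danger of being misclassified. Call $z$ \emph{unsafe} at step $t$ if
\[
v_{t-1}^Tz\le s\dist(z,V_{t-1}),
\]
and expose $z'_t$ exactly when it is unsafe. Let $A_t$ be the indicator of this event. Let $q_t=\E[A_t\mid\F_{t-1}]$, which is the probability under $\D$ of the unsafe set. By \eqref{eq:step}, an unsafe point with $\xi_t\le-s$ is an error. Therefore
\begin{equation}\label{eq:errors}
\sum_tA_t\one(\xi_t\le-s)\le X_I.
\end{equation}
Each exposure thus causes an error with probability close to $1/2$ or more, so a classifier with few errors cannot have many exposures. To make this precise, put
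\[
\Gamma_I:=\|v_0\|^2+\sum_tA_t(1+\xi_t^2).
\]
By \eqref{eq:step}, every state of the process satisfies
\begin{equation}\label{eq:size}
\dim V_t+\|v_t\|^2/s^2\le k+\Gamma_I/s^2.
\end{equation}

Let $\lambda=s^2$ and $\alpha=s/2-4s^2>0$. For $\xi\sim\N(0,1)$ we have $\E e^{\lambda(1+\xi^2)}=e^\lambda(1-2\lambda)^{-1/2}\le1+3\lambda$. Also $(1-e^{-s})Q(s)\ge(s-s^2/2)(1-s)/2\ge s/2-s^2$. Hence
\[
\E\exp\big(\lambda(1+\xi^2)-s\one(\xi\le-s)\big)\le1+3\lambda-(1-e^{-s})Q(s)\le1-\alpha.
\]
Since $A_t$ and $\xi_t$ are conditionally independent,
\[
\E\Big[\exp\big(\alpha q_t+\lambda A_t(1+\xi_t^2)-sA_t\one(\xi_t\le-s)\big)\,\Big|\,\F_{t-1}\Big]\le e^{\alpha q_t}(1-\alpha q_t)\le1.
\]
Write $Y_I:=\alpha\sum_tq_t+\lambda\Gamma_I$. Iterating the last inequality and using \eqref{eq:errors}, we get
\begin{equation}\label{eq:super}
\E[e^{Y_I-sX_I}\mid\F_0]\le e^{\lambda\|v_0\|^2}.
\end{equation}

The unit sphere of $V_0$ has a $1/2$-net of at most $5^k$ points, chosen independently of $R$. We have $\|v_0\|\le\|RP_{V_0}\|\le2\max_u\|Ru\|$, where $u$ ranges over this net. So
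\[
\E e^{\lambda\|v_0\|^2}\le5^k(1-8\lambda)^{-k/2}\le e^{2k}.
\]
Combining this with \eqref{eq:super}, \eqref{eq:max} and Lemma \ref{lem:compress} gives
\begin{equation}\label{eq:EY}
\E Y_{I^*}\le snL_k+\Lambda+2k\le s(1+s)n\eps.
\end{equation}

Fix an outcome for which $Y_{I^*}\le s(1+s)n\eps$. In the process started from $I^*$,
\[
\sum_tq_t\le\frac{2(1+s)}{1-8s}\,n\eps,\qquad\Gamma_{I^*}\le\frac{2n\eps}{s}.
\]
There are at least $(1-s)n$ steps, so some step has $q_t\le(2+\eta)\eps<1$. Let $(v,V)=(v_{t-1},V_{t-1})$. Then $v\ne0$, because otherwise every point would be unsafe.

Take $(h,W)$ from \eqref{eq:cot}, and define $\gamma$ by $\gamma^{-2}=1+\|v\|^2/s^2$. Every point that is not unsafe has $\cot\theta_{h,W}(z)>s/\|v\|$, that is, $\cos\theta_{h,W}(z)>\gamma$. So the margin error is at most $q_t$. By \eqref{eq:size}, the size is
\[
\dim V+\|v\|^2/s^2\le k+2n\eps/s^3\le C_\eta\,k\log(e/\eps).\qquad\square
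\]

\subsubsection{Proof of Corollary \ref{cor:subg}}

Constants in this proof may depend on $\kappa$. Theorem \ref{thm:struct} gives a margin structure $(h,W,\gamma)$ of size at most $K=Ck\log(e/\eps)$ and margin error at most $3\eps$. Let $V=W+\spn(h)$, so that $\dim V\le K$. We shall find $w$ in the row space of $R'$ with $P_Vw=h$ exactly.

Put $m=\lceil\log_2(16/\gamma)\rceil$ and $k_0=\lceil C'K\log(e/\eps)\rceil$, with $C'$ large. The hypothesis provides $m+1$ disjoint blocks of $k_0$ rows. Divide them by $\sqrt{k_0}$, call them $S_1,\dots,S_{m+1}$, and set $E_l=S_l^TS_l-I$. Bernstein's inequality and a net argument \cite[Sections 2.8 and 4.6]{Ver} give, for fixed unit vectors $u,v$ and $t\in(0,1]$,
\begin{equation}\label{eq:bern}
\Pr\{|u^TE_lv|>t\}\le2e^{-ck_0t^2},\qquad\Pr\{\|P_VE_lP_V\|>1/2\}\le2e^{CK-ck_0}.
\end{equation}

Define $r_0=h$ and $r_l=r_{l-1}-P_VS_l^TS_lr_{l-1}=-P_VE_lr_{l-1}$ for $l\le m$. Suppose that $\|P_VE_lP_V\|\le1/2$ for all $l\le m+1$. Then $\|r_l\|\le2^{-l}$, and there is $q\in V$ with $P_VS_{m+1}^TS_{m+1}q=r_m$ and $\|q\|\le2^{1-m}$. The vector
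\[
w=\sum_{l=1}^mS_l^TS_lr_{l-1}+S_{m+1}^TS_{m+1}q
\]
lies in the row space of $R'$, and $P_Vw=h$ by telescoping.

Fix $z$ with $\cos\theta_{h,W}(z)\ge\gamma$. If $z\in V$, then $w^Tz=h^Tz>0$. Otherwise write $z=P_Vz+\dist(z,V)u$, so that
\[
w^Tz=h^Tz+\dist(z,V)\,w^Tu.
\]
Since $\dist(z,V)\le h^Tz/\gamma$, the point is classified correctly if $|w^Tu|<\gamma$.

Let $t_l=\min\{1,(\gamma/8)(3/2)^{l-1}\}$. Suppose further that $|u^TE_lr_{l-1}|\le t_l\|r_{l-1}\|$ for all $l\le m$, and that $\|S_{m+1}u\|^2\le2$. As $u\perp V$,
\[
|w^Tu|\le\sum_{l=1}^mt_l2^{1-l}+\|S_{m+1}u\|\,\|S_{m+1}q\|\le\gamma/2+4\cdot2^{-m}<\gamma.
\]
The vector $r_{l-1}$ is independent of $S_l$. So by \eqref{eq:bern}, the probability that any of our suppositions fails is at most
\[
2(m+2)e^{CK-ck_0}+2\sum_{l=1}^me^{-ck_0t_l^2}.
\]
Since $\gamma^{-2}\le K$, this is at most $\eps$ when $C'$ is large. Averaging over $z$ gives expected error at most $4\eps$. \hfill$\square$

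\subsection{Proof of Theorem \ref{thm:exact}}

Write $\Delta=\Delta(T)$. Let $\phi$ be the standard Gaussian density on $\R^d$, and let $p=\Pr\{g\in\VS\}>0$. We use the following result.

\medskip\noindent\textbf{Theorem} (Caffarelli \cite{Caf}; see McCann \cite{McC} for the Jacobian equation).
\emph{There is a $1$-Lipschitz map $S:\R^d\to\VS$, the gradient of a convex function, such that $S(g)$ has the law of $g$ conditioned on $\VS$. Almost everywhere, its Jacobian $J$ is symmetric, satisfies $0\prec J\preceq I$, and obeys $\phi(S(x))\det J(x)=p\,\phi(x)$.}

\subsubsection{Comparing the barycentre with the statistical dimension}

Let $\Pi$ be the nearest point map onto $\VS$. It is also the $1$-Lipschitz gradient of a convex function, so its Jacobian $J'$ is symmetric with $0\preceq J'\preceq I$ almost everywhere. Put
\[
X=S(g),\qquad Y=\Pi(g),\qquad\beta=\E\tr(I-J(g)).
\]
Because $\VS$ is a cone, conditioning on it does not change the law of $\|g\|$, so $\E\|X\|^2=d$. Projection onto a convex cone satisfies $g-Y\perp Y$, so $\E g^TY=\E\|Y\|^2=d-\Delta$. Gaussian integration by parts now gives
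\begin{equation}\label{eq:stein}
\E\tr(I-J')=\Delta,\qquad\E\|X-g\|^2=2d-2\E\tr J=2\beta.
\end{equation}

For the lower bound on $\|b\|^2$, apply the Gaussian Poincar\'e inequality to $X-g$, whose mean is $b$:
\[
2\beta\le\|b\|^2+\E\tr\big((I-J)^2\big)\le\|b\|^2+\beta.
\]
Since $X\in\VS$, we conclude that $\Delta\le\E\|X-g\|^2=2\beta\le2\|b\|^2$.

For the upper bound we perturb $S$ in the direction of $\Pi$. For $\tau>0$, the map $S_\tau=S+\tau\Pi$ is Lipschitz, takes values in $\VS$, and is the gradient of a convex function. If such a gradient takes the same value at two points, it is constant on the segment between them. So $S_\tau$ is injective on the set where its Jacobian exists and is positive definite, and this set has full measure. The change of variables formula gives
\[
p\ge\int\phi(S_\tau(x))\det\big(J(x)+\tau J'(x)\big)\,dx.
\]
Dividing by $p$ and using the Jacobian equation,
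\[
1\ge\E\Big[\exp\big(-\tau X^TY-\tau^2\|Y\|^2/2\big)\det(I+\tau J^{-1}J')\Big].
\]
The eigenvalues of $J^{-1}J'$ are non-negative, and $J^{-1}\succeq2I-J$. Hence the determinant is at least $1+\tau H$, where $H:=\tr((2I-J)J')\in[0,2d]$. By Jensen's inequality,
\[
0\ge-\tau\,\E X^TY-\tau^2d/2+\E\log(1+\tau H).
\]
Divide by $\tau$ and let $\tau\to0$, to obtain $\E X^TY\ge\E H$.

Now $H=\tr J'+\tr(I-J)-\tr((I-J)(I-J'))$, and the last trace is at most $\tr(I-J')$. By \eqref{eq:stein}, $\E H\ge d+\beta-2\Delta$. On the other hand,
\[
\E X^TY\le\tfrac12\big(\E\|X\|^2+\E\|Y\|^2\big)=d-\Delta/2.
\]
Therefore $\beta\le3\Delta/2$, and $\|b\|^2\le\E\|X-g\|^2=2\beta\le3\Delta$.

\subsubsection{Comparing with the projection dimension}

The equivalence of $\Delta$ and $k^*(T)$ is known \cite{Gordon,ALMT}. We include a short derivation with dimension-free constants. For a compact set $A$ of unit vectors, let $\omega(A)=\E\max_{u\in A}g^Tu$. Gordon's inequality \cite{Gordon} states that for two such sets $A,B$ and a standard Gaussian matrix $G$,
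\[
\E\min_{a\in A}\max_{u\in B}a^TGu\ge\omega(B)-\omega(A).
\]
The min-max is a $1$-Lipschitz function of $G$. So its variance is at most $1$, and its mean is within $1$ of any median.

Let $B$ be the set of unit vectors in the convex cone $\cone(T)$, which is closed because $T$ is compact and separable. The polar of $\VS$ is $-\cone(T)$, so $\Delta=\E(\max_{u\in B}g^Tu)_+^2$. It follows that $\omega(B)^2\le\Delta\le\omega(B)^2+1$ and $\Delta\ge1/2$.

If $RT$ is separable, then $\min_{\|a\|=1}\max_{u\in B}a^TRu<0$. For $k=k^*(T)$ this has probability at least $1/2$, so Gordon's inequality gives $\omega(B)\le\sqrt k+1$. Thus $\Delta\le5k^*(T)$.

Conversely, Gordon's inequality applied to $R^T$ gives $\E\min_{u\in B}\|Ru\|\ge\sqrt k-1-\sqrt\Delta$. If $\sqrt k>\sqrt\Delta+2$, this minimum is positive with probability at least $1/2$. In that event the convex hull of $RT$ avoids the origin, so $RT$ is separable. Hence $k^*(T)\le C\Delta$, which completes part (i).

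\subsubsection{Constructing the subspace}

Let $\Sigma$ be the covariance matrix of $X$. The Poincar\'e inequality gives $\Sigma\preceq I$, since $S$ is $1$-Lipschitz. Also
\[
\tr(I-\Sigma)=d-\E\|X\|^2+\|b\|^2=\|b\|^2.
\]
Let $U$ be the span of the eigenvectors of $\Sigma$ with eigenvalue below $1/2$. Then $\dim U\le2\|b\|^2$.

For $z\in T$, the variable $X^Tz$ is non-negative and has a log-concave density. The standard deviation of such a variable is at most its mean \cite{BMP}. Hence $b^Tz>0$, and
\[
(b^Tz)^2\ge z^T\Sigma z\ge\tfrac12\dist(z,U)^2.
\]
Apply \eqref{eq:cot} with $v=b$ and $V=U+\spn(b)$. We get $\dim W\le\dim U$ and $\cot\theta_{h,W}(z)\ge1/(\sqrt2\|b\|)$, which is part (ii). The size of this structure is at most $4\|b\|^2+1\le61k^*(T)$. \hfill$\square$

\subsection{Proofs for the dataspace results}

\subsubsection{Proof of Theorem \ref{thm:data}}

Write $\widehat{\err}$ for the training error. Fix $k$, and let $R$ have $k$ rows and be independent of the sample. For fixed $R$, the sets $\{z:a^TRz\le0\}$ form a class of VC dimension at most $k$. By the relative deviation form of the VC bound \cite[Chapter 5]{AB}, there is an absolute constant $C_1$ such that
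\[
Z_k:=\frac N{C_1}\sup_a\big(\err(R^Ta)-2\,\widehat{\err}(R^Ta)\big)-k\log(eN)
\]
satisfies $\Pr\{Z_k>t\mid R\}\le e^{-t}$ for all $t>0$. Thus $\E e^{Z_k/2}\le2$, and Jensen's inequality gives $\E\exp(\E_RZ_k/2)\le2$. By Markov's inequality and a union bound, with probability at least $1-\delta$ the sample satisfies
\[
\E_RZ_k\le2\log(2^{k+1}/\delta)\qquad\text{for all }k\ge1.
\]

Fix such a sample and any $(h,W,j)$, and put $k=j+\dim W$. Bound the supremum from below by its value at the vector $a(R)$ of Lemma \ref{lem:delete}, and average over $R$. This gives
\[
\E_zf_j(\theta_{h,W}(z))\le\frac2N\sum_{n=1}^Nf_j(\theta_{h,W}(z_n))+C\,\frac{k\log(eN)+\log(1/\delta)}N.
\]
The left side is at least $\err(h)/2$, since $f_j(\theta_{h,W}(z))\ge1/2$ whenever $h^Tz\le0$. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor:oracle}}

Let $k$ attain the minimum, and put $\eps=L_k+1/N$. We may assume $\eps<1$. Theorem \ref{thm:struct} gives a margin structure $(h,W,\gamma)$, independent of the sample, with size at most $Ck\log(eN)$ and margin error at most $3\eps$.

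Take $j=\lceil2\gamma^{-2}\log(eN)\rceil$. Then $j+\dim W\le Ck\log^2(eN)$, and $\E_zf_j(\theta_{h,W}(z))\le4\eps$ by \eqref{eq:flipub}. By Bernstein's inequality, the sample average of $f_j(\theta_{h,W}(z_n))$ is at most $8\eps+C\log(1/\delta)/N$ with probability at least $1-\delta$. This bounds the minimum of the right-hand side of \eqref{eq:data}, and Theorem \ref{thm:data} then bounds $\err(\hat h)$. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor:pb}}

Follow the proof of Theorem \ref{thm:struct}(ii) with $\eta=1$ and $n=\lceil k/(s^2\eps)\rceil$. Run the exposure process on all $n$ points, starting from $V_0=\{0\}$, and write $X$ and $Y$ for the resulting values of $X_I$ and $Y_I$. They are functions of $w$, the sample and the auxiliary Gaussians.

When $w\sim\N(0,I)$, inequality \eqref{eq:super} reads $\E e^{Y-sX}\le1$. Now draw $w$ from $\rho$ instead, still independently of the other variables. The Donsker--Varadhan inequality gives $\E(Y-sX)\le k$, and we have $\E X\le n\eps$. Hence $\E Y\le s(1+s)n\eps$, as in \eqref{eq:EY}. The rest of that proof yields margin error at most $3\eps$ and size at most $2n\eps/s^3\le Ck$. \hfill$\square$

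\section{Conclusions}

We have shown that there is a single kind of benign geometry for compressive linear classification: a margin that appears once a few nuisance directions are deleted. With this amendment, the flipping probability of Durrant and Kab\'an describes the compressive risk of every distribution. In the separable case the classifier can be taken to be the Bayes point, and the squared length of the barycentre gives the required dimension up to absolute constants.

Some questions remain. We do not know whether the logarithm in Theorem \ref{thm:struct}(ii) is necessary. It is absent from both Theorem \ref{thm:exact} and Corollary \ref{cor:pb}. We have not shown that the rate in Theorem \ref{thm:add} is optimal. Finally, the minimization in Corollary \ref{cor:oracle} is non-convex, and we make no claim about its computational cost.

\begin{thebibliography}{99}\small

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference} 3, 2014.

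\bibitem{AB} M. Anthony and P. L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{AV} R. I. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. \emph{Machine Learning} 63, 2006.

\bibitem{BBV} M.-F. Balcan, A. Blum and S. Vempala. Kernels as features: on kernels, margins, and low-dimensional mappings. \emph{Machine Learning} 65, 2006.

\bibitem{BMR} A. S. Bandeira, D. G. Mixon and B. Recht. Compressive classification and the rare eclipse problem. arXiv:1404.3203, 2014.

\bibitem{BMP} R. E. Barlow, A. W. Marshall and F. Proschan. Properties of probability distributions with monotone hazard rate. \emph{Annals of Mathematical Statistics} 34, 1963.

\bibitem{Caf} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Communications in Mathematical Physics} 214, 2000.

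\bibitem{CCG} N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Transactions on Information Theory} 50, 2004.

\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\bibitem{DK} R. J. Durrant and A. Kab\'an. Sharp generalization error bounds for randomly-projected classifiers. \emph{ICML}, 2013.

\bibitem{GHR} A. Garg, S. Har-Peled and D. Roth. On generalization bounds, projection profile, and margin distribution. \emph{ICML}, 2002.

\bibitem{Gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317, 1988.

\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review} 53, 2011.

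\bibitem{HGC} R. Herbrich, T. Graepel and C. Campbell. Bayes point machines. \emph{Journal of Machine Learning Research} 1, 2001.

\bibitem{KD} A. Kab\'an and R. J. Durrant. Structure-aware error bounds for linear classification with the zero-one loss. arXiv preprint, September 2017.

\bibitem{KD20} A. Kab\'an and R. J. Durrant. Structure from randomness in halfspace learning with the zero-one loss. \emph{Journal of Artificial Intelligence Research} 69, 2020.

\bibitem{LS} K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

\bibitem{LW} N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

\bibitem{McC} R. J. McCann. A convexity principle for interacting gases. \emph{Advances in Mathematics} 128, 1997.

\bibitem{OT} S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. \emph{Information and Inference} 7, 2018.

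\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.

\bibitem{RK} H. W. J. Reeve and A. Kab\'an. Statistical optimality conditions for compressive ensembles. arXiv:2106.01092, 2021.

\bibitem{SST} S. Sabato, N. Srebro and N. Tishby. Distribution-dependent sample complexity of large margin learning. \emph{Journal of Machine Learning Research} 14, 2013.

\bibitem{Stojnic} M. Stojnic. Meshes that trap random subspaces. arXiv:1304.0003, 2013.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
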